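# Linear models with rough general distortion measurement errors: minimax rates and Stein identities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear regression when the response and the covariates are distorted, multiplicatively and additively, by unknown functions of a confounder in $[0,1]^d$. The distortions are Hölder continuous of a known order $s\in(0,1]$, and the covariates and errors have exponential tails, with known bounds. We attach to the covariate distribution an index $k\in\{1,2,\dots,\infty\}$, the least order of a certain polynomial Stein identity. Under any design, a regression coefficient can be estimated at the rate $n^{-1/2}+n^{-(k+1)s/d}$. A confidence interval with this expected length exists and does not use the covariate distribution.

On a regular grid the rate is minimax. This holds in the original model for one covariate, and in its varying coefficient form for several covariates. For one covariate, $k=1$ exactly for the normal, gamma and beta distributions, and every other value of $k$ occurs. Generically $k=\infty$, and then root-$n$ estimation is possible for all $s$ and $d$. For unrestricted random designs, finite $k$ and a regular covariate density, root-$n$ estimation in the same models is possible if and only if $s\ge d/(2k+2)$. The upper bounds extend to partial linear models with location-scale covariates.

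**AMS 2000 subject classifications:** Primary 62G05; secondary 62C20, 62E10, 62G20.

**Keywords and phrases:** Distortion measurement errors, calibration, minimax rate, Pearson distributions, Stein operator.

## 1. Introduction

A third variable, such as body mass index, often changes both the level and the scale of the measurements in a regression. The linear model with general distortion measurement errors describes this by

$$
\begin{cases}
Y=g_0+X^{\mathrm T}\beta_0+\epsilon,\\
\widetilde Y=\phi_M(U)Y+\phi_A(U),\\
\widetilde X=\psi_M(U)X+\psi_A(U).
\end{cases}\tag{1.1}
$$

Here $X\in\mathbb R^p$, $E(\epsilon|X)=0$, and only $(\widetilde Y,\widetilde X,U)$ is observed. The confounder $U\in[0,1]^d$ is independent of $(X,Y)$, and the four distortion functions are unknown. Products and quotients of vectors are taken coordinatewise.

Distortion models go back to Şentürk and Müller [16, 17]. For multiplicative distortion, calibration by conditional means and by conditional absolute means was developed in [6] and [7]. Zhang [20] treated both kinds of distortion together in a partial linear model, calibrating by conditional means and variances. His root-$n$ theory assumes a scalar confounder and distortions with three continuous derivatives. In [21], a multivariate confounder was handled by assuming single-index distortions. These papers do not determine how much smoothness is needed, or how much accuracy is lost without it.

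The closest results on that question concern additive distortion alone. In that case (1.1) is a partial linear model whose treatment noise is independent of $U$. Mackey, Syrgkanis and Zadik [12] found that second-order orthogonal moments exist exactly when this noise is not normal. Jin, Mackey and Syrgkanis [11] proved a minimax barrier for normal noise. For other noise distributions they used cumulants to remove nuisance errors to arbitrarily high order. Their construction relies on the additivity of cumulants under independent shifts, and does not cover an unknown scale function.

We show that with both distortions present, this dichotomy becomes an infinite hierarchy. For $p=1$, let $k$ be the least integer for which there are polynomials $\tau_j$ such that

$$
\operatorname{Cov}(X,h(X))=\sum_{j=1}^{k}E\big[\tau_j(X)h^{(j)}(X)\big],\qquad \deg\tau_j\le j+1,\tag{1.2}
$$

for all polynomials $h$. Put $k=\infty$ if no such identity holds. Assume exponential tails and distortions of Hölder order $s\le1$. We prove that the minimax rate on a regular grid is

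$$
R_n=n^{-1/2}+n^{-(k+1)s/d},\tag{1.3}
$$

where the second term is zero if $k=\infty$. The upper bound holds for every fixed or random design.

Thus gamma, beta and uniform covariates are as hard as normal ones, and Laplace covariates are easier. Logistic covariates, and mixtures of normals with unequal means, allow root-$n$ estimation for every $s>0$ in every dimension $d$. We also define $k$ for $p>1$, and prove that (1.3) is then the minimax rate on a grid in the varying coefficient form of (1.1).

Several earlier ideas are used.

- Evdokimov and Zeleneev [9], following Chesher [5], expand moments in a small measurement error and fit the coefficients against moments of the contaminated data. We use a version of this idea for affine errors.
- The link between higher-order orthogonality and linear relations among derivatives is explained, for likelihood models, in [4].
- Bias correction by U-statistics is central to [15]. Our interval accounts for the worst-case bias, in the spirit of [1].
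- The lower bounds place independent random parameters on a grid, as in variance estimation [18, 19].
- Polynomial Stein operators are studied in [3, 10], and for combinations of gamma variables in [2]. The case $k=1$ of (1.2) is the classical Pearson identity [8].

To our knowledge, the connection between the order of a Stein identity and the minimax rate is new.

Section 2 gives the estimator and its risk bound, and Section 3 gives the confidence interval. Section 4 contains the lower bounds, and Section 5 computes $k$. The proofs are in the appendix.

## 2. Estimation method and asymptotic results

### 2.1. Calibration

We have $n$ independent observations. The $U_i$ are either i.i.d. with any distribution on $[0,1]^d$, or arbitrary fixed points. In the fixed case, the expectation of a function of $U$ means its average over the design. Independence from $U$ then means having the same distribution at every design point. The usual identifiability conditions are

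$$
E\phi_M(U)=E\psi_{M,j}(U)=1,\qquad E\phi_A(U)=E\psi_{A,j}(U)=0.\tag{2.1}
$$

Let $\sigma_j^2=\operatorname{Var}(X_j)$ and $V=(X-EX)/\sigma$, and let $F$ be the distribution of $V$. Model (1.1) gives

$$
\widetilde X=a(U)V+b(U),\qquad \widetilde Y=\lambda(U)^{\mathrm T}V+\nu(U)+\tilde\epsilon,\qquad E(\tilde\epsilon|V,U)=0,\tag{2.2}
$$

where $a_j=\sigma_j\psi_{M,j}$ and $\lambda_j=\beta_{0j}\sigma_j\phi_M$. Fix a coordinate $r$. By (2.1),

$$
\beta_{0r}=E\lambda_r(U)\big/Ea_r(U).\tag{2.3}
$$

The *varying coefficient form* of the model is (2.2) with target (2.3). In this form the components of $\lambda$ need not be proportional, and the distribution of $\tilde\epsilon$ may depend on $U$.

Let $\xi_i$ collect the distinct entries of $\widetilde X_i$, $\widetilde X_i\widetilde X_i^{\mathrm T}$, $\widetilde Y_i$ and $\widetilde X_i\widetilde Y_i$, and put $\mu_i=E(\xi_i|U_i)$. A moment vector $\mu$ determines the means $b_\mu$ and $\nu_\mu$ of $\widetilde X$ and $\widetilde Y$, the standard deviations $a_\mu$ of $\widetilde X$, and the least squares slopes $\lambda_\mu$ of $\widetilde Y$ on $(\widetilde X-b_\mu)/a_\mu$. At $\mu=\mu_i$ these are the values of $b,\nu,a,\lambda$ at $U_i$.

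Under the conditions of Section 2.3, every $\mu_i$ lies in a known compact set near which these maps are smooth. Using a smooth cutoff outside that set, we extend the maps to all $\mu$. The extensions and each of their derivatives are bounded, and the components of $a_\mu$ are bounded away from zero.

Let $\Pi_q$ denote the polynomials on $\mathbb R^p$ of degree at most $q$, where $q\ge1$. The calibrated covariate is $V_i(\mu)=(\widetilde X_i-b_\mu)/a_\mu$. Define linear functionals of $H\in\Pi_q$ and $h\in\Pi_{q-1}$ by

$$
\begin{aligned}
A_i(\mu)H&=a_{\mu,r}\,H(V_i(\mu)),\\
B_i(\mu)(H,h)&=\lambda_{\mu,r}\,H(V_i(\mu))+\{\widetilde Y_i-\nu_\mu-\lambda_\mu^{\mathrm T}V_i(\mu)\}\,h(V_i(\mu)).
\end{aligned}
$$

We would like to evaluate these at $\mu=\mu_i$. The following steps give a substitute. Put $m=\lceil d/s\rceil$.

- There is a surjection $[0,1]\to[0,1]^d$ that is Hölder continuous of order $1/d$ [13]. Let $t_i$ be the least preimage of $U_i$, and relabel the data so that $t_1\le\dots\le t_n$.
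- Cut the sample into consecutive blocks of size $m+1$. We assume that $m+1$ divides $n$, since discarding $m$ observations changes design averages by $O(1/n)$. Let $\xi^{(i)}$ list the $\xi_j$ of the $m$ other members of the block of $i$.
- Number the blocks consecutively. Let $z_i$ be the average of $\xi_j$ over the $\lceil\sqrt n\rceil$ indices nearest to the block of $i$ that lie in blocks of the opposite parity.

For a smooth function $\Psi$ of $\mu$ and $y=(y_1,\dots,y_m)$, write

$$
[\Psi;z;y]=\sum_{l=0}^m\frac1{l!}\binom ml^{-1}\sum_{j_1<\dots<j_l}\nabla^l\Psi(z)[y_{j_1}-z,\dots,y_{j_l}-z].\tag{2.4}
$$

This is the polar form [14] of the degree $m$ Taylor polynomial of $\Psi$ at $z$. The calibrated statistics are

$$
\hat A=\frac1n\sum_{i=1}^n[A_i;z_i;\xi^{(i)}],\qquad \hat B=\frac1n\sum_{i=1}^n[B_i;z_i;\xi^{(i)}].
$$

### 2.2. A constrained least squares estimator

The distortion left after calibration acts on test functions through differential operators. We use multi-indices $\omega,\gamma$, and write $e_j$ for the unit vectors.

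- $\mathcal N$ is the span of the monomials $x^\omega\partial^\gamma$ with $\omega\le\gamma$. In $\mathcal N$, such a monomial has *weight* $|\gamma|$.
- $\mathcal S=\mathcal N+\sum_jx_j\mathcal N$ is the span of the monomials with $\omega\le\gamma+e_j$ for some $j$. In $\mathcal S$, such a monomial has *weight* $|\gamma|+1$.

A pair $T=(N,S)\in\mathcal N\times\mathcal S$ acts by $T(H,h)=NH+Sh$. Its weight is the largest weight of its monomials. The function $T(x_r,1)$ is affine, and we let $\ell(T)$ be its coefficient of $x_r$.

On $\Pi_q\times\Pi_{q-1}$, the monomials of weight above $q$ vanish and the others are linearly independent. Put

$$
\delta_l=n^{-\min(ls/d,\,1)}.
$$

Let $\mathcal K_q$ be the set of pairs of weight at most $q$ whose coefficients of weight $l$ are at most $K_q\delta_l$ in absolute value. The constant $K_q$ is supplied by Lemma A.3. We regress $\hat B$ on $\hat A$ over this box:

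$$
\hat T\in\arg\min_{T\in\mathcal K_q}\|\hat B-\hat A\circ T\|,\qquad \hat\beta_r=\ell(\hat T).\tag{2.5}
$$

The norm of a functional is the Euclidean norm of its values on the monomial basis. Any measurable minimizer may be used.

### 2.3. Asymptotic results

Two conditions are imposed, with known $s\in(0,1]$ and $M\ge1$.

**(C1)** Each component $w$ of $(a,b,\lambda,\nu)$ satisfies $|w|\le M$ and $|w(u)-w(u')|\le M\|u-u'\|^s$. Also $a_j\ge1/M$ for all $j$.

**(C2)** $V$ is independent of $U$, has mean zero and unit variances, and satisfies $E(VV^{\mathrm T})\succeq I_p/M$. For all $j\ge1$, both $E\|V\|^j$ and $E(|\tilde\epsilon|^j\,|\,U)$ are at most $(Mj)^j$.

Let $\mathcal P(F)$ be the class of models (2.2) that satisfy (C1)–(C2) with $V\sim F$. Let $\mathcal P_0(F)$ be the subclass that arises from (1.1) and (2.1).

**Definition.** A pair $T$ is a *Stein pair* for $F$ if $\ell(T)\ne0$ and $E[T(H,h)(V)]=0$ for all polynomials $H$ and $h$. The *Stein order* $k=k_r(F)$ is the least weight of a Stein pair, minus one. It is infinite if there is no Stein pair. We call $F$ *diagonal* if the least weight is attained by a pair of the form $(N,0)$.

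Since $H$ and $h$ vary separately, every Stein pair $(N,S)$ has a component, $(N,0)$ or $(0,S)$, that is itself a Stein pair. Suppose $p=1$. A Stein pair $(N,0)$ has $N1=0$, so $N=S\partial$ for some $S\in\mathcal S$ of the same weight. Moreover, $(S\partial,0)$ is a Stein pair exactly when $(0,S)$ is one. Hence for $p=1$ the definition agrees with (1.2), and every $F$ of finite order is diagonal.

**Theorem 2.1.** *Let $F$ satisfy (C2) and have Stein order $k$. There is $q_0=q_0(F,m)$ such that, for each fixed $q\ge q_0$ and all large $n$,*

$$
\sup_{\mathcal P(F)}E|\hat\beta_r-\beta_{0r}|\le C\big(n^{-1/2}+n^{-(k+1)s/d}\big).
$$

*The bound is uniform over all fixed and random designs.*

**Remark.** The rate is $n^{-1/2}$ as soon as $s\ge d/(2k+2)$. The proof uses a pair of polynomials $(H_0,h_0)$ that extracts $\ell(T)$ from all operators of low weight. For $p=1$ and weight one, this pair is $((x^2+1)/2,\,x)$. The same function $(x^2+1)/2$ appears in the asymptotic variance in [20, Theorem 2.1]. A larger Stein order provides higher-order replacements for it.

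**Corollary 2.2.** *In (1.1) with i.i.d. data, replace $g_0$ by an unknown function $g(Z)$ of an observed $Z\in[0,1]^{d'}$. Assume that $E(\epsilon|X,Z)=0$ and that $U$ is independent of $(X,Z,Y)$. Assume also that $X=m_X(Z)+\sigma_X(Z)V$, with $V\sim F$ independent of $Z$. Suppose that (C1)–(C2) hold, with confounder $(U,Z)$, for*

$$
a=\psi_M\sigma_X,\quad b=\psi_Mm_X+\psi_A,\quad\lambda=\phi_M\sigma_X\beta_0,\quad\nu=\phi_M(m_X^{\mathrm T}\beta_0+g)+\phi_A .
$$

*Then Theorem 2.1, and Theorem 3.1 below, hold with $d+d'$ in place of $d$.*

Indeed, (2.2) holds with $\tilde\epsilon=\phi_M\epsilon$, and (2.3) follows from (2.1) and the independence of $U$ and $Z$.

## 3. Confidence intervals

The estimator needs $q$ to be large enough for the unknown $F$. An interval can avoid this choice by using all degrees at once. Let $C_q$ and $n_0(q)\ge q$ be the constants of Lemma A.3, which depend only on $(p,d,s,M,q)$. For $0<\alpha<1$, put

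$$
I_q=\Big\{\beta\in\mathbb R:\ \min_{T\in\mathcal K_q}\big(\|\hat B-\hat A\circ T\|+|\ell(T)-\beta|\big)\le\frac{2^qC_q}{\alpha\sqrt n}\Big\},
\qquad I=\bigcap_{q:\,n_0(q)\le n}I_q .
$$

Here $\hat A$ and $\hat B$ are computed at degree $q$. By convexity, $I$ is an interval, possibly empty.

**Theorem 3.1.** *Under (C1)–(C2), $P(\beta_{0r}\in I)\ge1-\alpha$ for every $F$, every design and every $n$. For each $F$, the expected length of $I$ is $O(n^{-1/2}+n^{-(k+1)s/d})$, uniformly over $\mathcal P(F)$ and over designs.*

**Remark.** The interval adapts to the Stein order with no logarithmic loss. It does not adapt to $s$ or $M$. Its constants are conservative, and we make no claim about its performance in small samples.

## 4. Minimax lower bounds

In this section $F$ satisfies (C2), and $M$ exceeds a constant that depends on $F$. The estimators are allowed to know $F$. When $J$ is a $d$-th power, $G_J$ denotes the set of centers of the $J$ equal subcubes of $[0,1]^d$.

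**Theorem 4.1.** *Under the fixed design $G_n$, for every $s\in(0,1]$,*

$$
\inf_{\hat\beta}\sup_{\mathcal P(F)}E|\hat\beta-\beta_{0r}|\asymp n^{-1/2}+n^{-(k+1)s/d}.
$$

*The same holds over $\mathcal P_0(F)$ if $k=\infty$ or $F$ is diagonal. In particular, it always holds over $\mathcal P_0(F)$ when $p=1$.*

For random designs, let $\mathcal R_n$ be the minimax absolute risk over $\mathcal P(F)$ and all distributions of $U$.

**Theorem 4.2.** *Let $k<\infty$ and $s\in(0,1]$. The following bounds hold for all large $n$.*

*(a) $\mathcal R_n\ge c\,(n^{-1/2}+n^{-2(k+1)s/d})$.*

*(b) Suppose that $F$ has a density $f\in C^{k+1}(\mathbb R^p)$ with*

$$
\int(1+\|x\|)^{2k+2}\,\frac{|\partial^\gamma f(x)|^2}{f(x)}\,dx<\infty\quad\text{for all }|\gamma|\le k+1,\tag{4.1}
$$

*where $0/0=0$. If $s<d/(2k+2)$, then*

$$
\mathcal R_n\ge c\,n^{-2(k+1)s/\{2(k+1)s+d\}} .
$$

*If $F$ is diagonal, both bounds also hold over $\mathcal P_0(F)$.*

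**Remark.** Together with Theorem 2.1, part (a) shows that the random design risk is $O(n^{-1/2})$ for every $s\in(0,1]$ if and only if $k=\infty$. Part (b) shows that, for finite $k$ and under (4.1), it is $O(n^{-1/2})$ if and only if $s\ge d/(2k+2)$.

**Remark.** For random designs we do not determine the exact rate below the threshold, or the exact threshold when (4.1) fails. The unfavorable design distributions are discrete. The unfavorable models in $\mathcal P_0(F)$ have no regression error, so the loss of accuracy comes from the distortions alone.

## 5. Comparison of covariate distributions

Identity (1.2) is preserved by invertible affine maps, so we describe univariate distributions up to such maps.

**Theorem 5.1.** *Let $F$ satisfy (C2). Then $k\ge1$, and the following hold.*

*(a) For $p=1$, $k=1$ if and only if $F$ is normal, gamma or beta.*

*(b) Let $\Gamma_1,\dots,\Gamma_K$ be independent gamma variables with unit scale, and let $\theta_1,\dots,\theta_K$ be distinct and nonzero. Then $\sum_j\theta_j\Gamma_j$ has $k=K$. It satisfies (4.1) if some shape parameter exceeds $2K+2$.*

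*(c) The logistic and Gumbel distributions have $k=\infty$. So does every finite mixture of univariate normals whose means are not all equal. Zero variances are allowed, so this includes all finitely supported univariate $F$.*

*(d) If the coordinates of $V$ are independent, then $k_r(F)$ is the Stein order of $V_r$, and $F$ is diagonal when this order is finite. A multivariate normal $F$ is diagonal with $k=1$.*

*(e) Let $F^*$ be the product of $p$ standardized logistic distributions. For every $F$, the mixture $(1-w)F+wF^*$ has $k=\infty$ for all but countably many $w\in[0,1]$.*

Part (e) is the sense in which infinite order is generic. Table 1 illustrates Theorems 4.1 and 5.1.

TABLE 1. *Minimax rates in model (1.1) for $p=d=1$ and an equispaced design.*

| Covariate | $k$ | Minimax rate | Root-$n$ exactly when |
|---|---|---|---|
| Normal, gamma, beta, uniform | $1$ | $n^{-1/2}+n^{-2s}$ | $s\ge1/4$ |
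| Laplace | $2$ | $n^{-1/2}+n^{-3s}$ | $s\ge1/6$ |
| Sum of $K$ independent gammas with distinct scales | $K$ | $n^{-1/2}+n^{-(K+1)s}$ | $s\ge1/(2K+2)$ |
| Logistic, Gumbel, finite normal mixture with unequal means | $\infty$ | $n^{-1/2}$ | $s>0$ |

## Appendix A: Proofs

Write $\rho=s/d$ and $LH=EH(V)$. In Sections A.1–A.3, operators are restricted to $\Pi_q$ or $\Pi_q\times\Pi_{q-1}$, except in Step 1 of Section A.2. An operator or pair is called *small* if its coefficients of weight $l$ are bounded by $C\delta_l$ for every $l$. In Section A.1, constants depend only on $(p,d,s,M,q)$ and on the bounds in the hypotheses. For $N\in\mathcal N$ we write $\chi(N)=\ell(N,0)$.

### A.1. Three technical lemmas

**Lemma A.1.** *If the derivatives of $\Psi$ of order $m+1$ are bounded, then*

$$
\big|[\Psi;z;y]-[\Psi;z_0;y]\big|\le C\big(\|z-z_0\|+\max_j\|y_j-z_0\|\big)^{m+1}.
$$

*Proof.* Expression (2.4) is symmetric in $y_1,\dots,y_m$ and affine in each. On the diagonal it equals the Taylor polynomial. By polarization, a symmetric multi-affine function is determined by its diagonal. Hence $[P;z;y]$ does not depend on $z$ when $P$ is a polynomial of degree at most $m$.

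Let $P$ be the degree $m$ Taylor polynomial of $\Psi$ at $z_0$. The difference in the lemma is then $[\Psi-P;z;y]$. The bound follows from $\|\nabla^l(\Psi-P)(z)\|\le C\|z-z_0\|^{m+1-l}$. □

**Lemma A.2.** *Let $N\in\mathcal N$ be small.*

*(i) If $T=(N',S')$ is small, then $NT=(NN',NS')$ is a small pair, and $\ell(NT)=\chi(N)\ell(T)$.*

*(ii) If $\chi(N)\ge1/M$ and $n$ is large, then $N$ has a small inverse in $\mathcal N$.*

*Proof.* By the Leibniz rule, $x^\omega\partial^\gamma\,x^{\omega'}\partial^{\gamma'}$ is a combination of the monomials $x^{\omega+\omega'-\iota}\partial^{\gamma+\gamma'-\iota}$ with $0\le\iota\le\min(\gamma,\omega')$. If $\omega\le\gamma$, the difference of the two exponents is at most $\omega'-\gamma'$. Left multiplication by $\mathcal N$ therefore preserves both $\mathcal N$ and $\mathcal S$.

The weight of each resulting monomial is at most the sum of the two weights. Since $\delta_l\delta_{l'}\le\delta_{l+l'}$ and $\delta_l$ is nonincreasing in $l$, the product is small. Also, $N$ maps constants to constants, and maps each $x_j$ to a multiple of $x_j$ plus a constant. For $j=r$ the multiple is $\chi(N)$. This proves (i).

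For (ii), write $N=c_0(\mathrm{Id}-N_1)$, where $N_1$ has no term of weight zero. We have $c_0=\chi(N)+O(\delta_1)\ge1/(2M)$ for large $n$. So $N_1$ is small and has operator norm $O(\delta_1)$, and the series $\sum_jN_1^j$ converges. Its first $m$ terms are small by (i). All coefficients of the remainder are $O(\delta_1^m)=O(1/n)$, and $1/n\le\delta_l$ for every $l$. □

**Lemma A.3.** *Assume (C1)–(C2). There are constants $K_q$, $C_q$ and $n_0(q)$ with the following property. For $n\ge n_0(q)$ there exist a small $N^*\in\mathcal N$ with $\chi(N^*)\ge1/M$, and a pair $T^*\in\mathcal K_q$, both depending only on the model and the design points, such that*

$$
E\big\{\|\hat A-L\circ N^*\|+\|\hat B-\hat A\circ T^*\|+|\ell(T^*)-\beta_{0r}|\big\}\le C_qn^{-1/2}.
$$

*Proof.* We condition on the design until the end of Step 4. The vector $\mu_i$ is a polynomial in $E(VV^{\mathrm T})$ and the values of $(a,b,\lambda,\nu)$ at $U_i$. Hence

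$$
\|\mu_i-\mu_j\|\le C|t_i-t_j|^\rho.\tag{A.1}
$$

**Step 1.** We compute the expectations at a fixed $\mu$. We have $V_i(\mu)=(1+\zeta)V_i+\eta$, where

$$
\zeta=a(U_i)/a_\mu-1,\qquad\eta=\{b(U_i)-b_\mu\}/a_\mu .
$$

Given $V_i$, the residual $\widetilde Y_i-\nu_\mu-\lambda_\mu^{\mathrm T}V_i(\mu)$ has mean $w^{\mathrm T}V_i+w_0$, where

$$
w=\lambda(U_i)-\lambda_\mu(1+\zeta),\qquad w_0=\nu(U_i)-\nu_\mu-\lambda_\mu^{\mathrm T}\eta .
$$

By Taylor's formula, $H((1+\zeta)x+\eta)=WH(x)$, where $W=\sum_\gamma(\zeta x+\eta)^\gamma\partial^\gamma/\gamma!$ belongs to $\mathcal N$. Consequently $EA_i(\mu)=L\circ N_i(\mu)$ and $EB_i(\mu)=L\circ T_i(\mu)$, with

$$
N_i(\mu)=a_{\mu,r}W,\qquad T_i(\mu)=\big(\lambda_{\mu,r}W,\ (w^{\mathrm T}x+w_0)W\big).
$$

The coefficients of these operators are bounded smooth functions of $\mu$ with bounded derivatives. All of $\zeta,\eta,w,w_0$ vanish at $\mu=\mu_i$. So every coefficient of weight $l$ has vanishing derivatives of orders below $l$ at $\mu_i$. Furthermore, for every $\mu$,

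$$
\chi(N_i(\mu))=a_{\mu,r}(1+\zeta_r)=a_r(U_i),\qquad\ell(T_i(\mu))=\lambda_{\mu,r}(1+\zeta_r)+w_r=\lambda_r(U_i).\tag{A.2}
$$

**Step 2.** Put $\mu^{(i)}=E\xi^{(i)}$, and define

$$
N^*=\frac1n\sum_i[N_i;\mu_i;\mu^{(i)}],\qquad\bar T=\frac1n\sum_i[T_i;\mu_i;\mu^{(i)}].
$$

The operation (2.4) is linear in $\Psi$ and preserves constants. By (A.2), $\chi(N^*)=\bar a_r\ge1/M$ and $\ell(\bar T)=\bar\lambda_r$, where $\bar a_r$ and $\bar\lambda_r$ are averages over $U_1,\dots,U_n$.

Let $\Lambda_i\le1$ be the range of the $t_j$ in the block of $i$. Then $\sum_i\Lambda_i\le m+1$. By Step 1 and (A.1), a coefficient of weight $l$ in the $i$-th summand is at most $C\Lambda_i^{\rho l}$. We have $n^{-1}\sum_i\Lambda_i^{\rho l}\le C\delta_l$. This follows from Jensen's inequality if $\rho l\le1$, and from $\Lambda_i^{\rho l}\le\Lambda_i$ otherwise. Thus $N^*$ and $\bar T$ are small.

**Step 3.** Given the odd blocks, the contributions of the even blocks to $\hat A$ are independent. Their unconditional second moments are bounded, by (C2) and the bounds on the calibration maps. Since (2.4) is affine in each $y_j$, and the members of a block are independent, the $i$-th term has conditional mean $L\circ[N_i;z_i;\mu^{(i)}]$. The same is true with the parities exchanged. Therefore

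$$
E\Big\|\hat A-\frac1n\sum_iL\circ[N_i;z_i;\mu^{(i)}]\Big\|\le Cn^{-1/2}.
$$

All indices used in $z_i$ or $\xi^{(i)}$ are within $C\sqrt n$ of $i$. Let $\Lambda_i'\le1$ be the range of the $t_j$ over this window. Each gap $t_{j+1}-t_j$ lies in $O(\sqrt n)$ windows, so $\sum_i\Lambda_i'\le C\sqrt n$. The Marcinkiewicz–Zygmund inequality and (A.1) give

$$
E\big(\|z_i-\mu_i\|+\max_j\|\mu_j^{(i)}-\mu_i\|\big)^{m+1}\le C\big\{n^{-(m+1)/4}+(\Lambda_i')^{\rho(m+1)}\big\}\le C(n^{-1/2}+\Lambda_i').
$$

By Lemma A.1, replacing each $z_i$ by $\mu_i$ therefore costs $O(n^{-1/2})$ in mean. The same argument applies to $\hat B$, and we obtain

$$
E\|\hat A-L\circ N^*\|+E\|\hat B-L\circ\bar T\|\le Cn^{-1/2}.\tag{A.3}
$$

**Step 4.** Put $T^*=(N^*)^{-1}\bar T$. By Lemma A.2 this pair is small, and we take $K_q$ to be the resulting constant. The same lemma gives $\ell(T^*)=\bar\lambda_r/\bar a_r$. Since

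$$
\hat B-\hat A\circ T^*=(\hat B-L\circ\bar T)-(\hat A-L\circ N^*)\circ T^*,
$$

(A.3) bounds the first two terms in the lemma. The third term is zero for a fixed design. For a random design its mean is $O(n^{-1/2})$, by (2.3) and (C1). □

### A.2. Proof of Theorem 2.1

**Step 1.** Put $j=\min(k,m)$, so that $\delta_{j+1}\le R_n$. Let $\mathcal T_j$ be the finite-dimensional space of pairs of weight at most $j$, acting on all polynomials. The linear functionals $T\mapsto L(T(H,h))$, indexed by $(H,h)$, form a subspace of the dual of $\mathcal T_j$.

No Stein pair has weight at most $j$. So $\ell$ vanishes on the common kernel of these functionals, and hence belongs to that subspace. In other words, there are polynomials $H_0,h_0$ such that

$$
L(T(H_0,h_0))=\ell(T)\qquad\text{for all }T\in\mathcal T_j.\tag{A.4}
$$

Choose $q_0$ with $(H_0,h_0)\in\Pi_{q_0}\times\Pi_{q_0-1}$, and let $q\ge q_0$. Constants may now depend on $F$.

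**Step 2.** Let $T',T''\in\mathcal K_q$. By Lemma A.2, the pair $N^*(T'-T'')$ is small. Apply (A.4) to its terms of weight at most $j$. Its other coefficients are $O(\delta_{j+1})$, so

$$
\chi(N^*)\,\ell(T'-T'')=L\big(N^*(T'-T'')(H_0,h_0)\big)+O(\delta_{j+1}).
$$

Since $\chi(N^*)\ge1/M$ and $\mathcal K_q$ is bounded, it follows that

$$
|\ell(T')-\ell(T'')|\le C\big\{\|\hat A\circ(T'-T'')\|+\|\hat A-L\circ N^*\|+R_n\big\}.\tag{A.5}
$$

**Step 3.** By (2.5), $\|\hat A\circ(\hat T-T^*)\|\le2\|\hat B-\hat A\circ T^*\|$. Take $T'=\hat T$ and $T''=T^*$ in (A.5), and apply Lemma A.3. □

### A.3. Proof of Theorem 3.1

Lemma A.3 and Markov's inequality give $P(\beta_{0r}\notin I_q)\le\alpha2^{-q}$ whenever $n\ge n_0(q)$. Summing over $q\ge1$ proves the coverage statement.

Take $q=q_0$ and $n\ge n_0(q_0)$. Two points of $I_q$ come with pairs $T',T''\in\mathcal K_q$ whose residual norms are $O(n^{-1/2})$. The two points are within $O(n^{-1/2})$ of $\ell(T')$ and $\ell(T'')$. By (A.5), the length of $I\subset I_q$ is at most $C(R_n+\|\hat A-L\circ N^*\|)$. Lemma A.3 bounds its expectation. □

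### A.4. Proof of Theorem 4.1 and Theorem 4.2

We use the following determinacy fact. A finite signed measure with an exponential moment is zero if all its polynomial moments vanish. Indeed, its Fourier transform is then holomorphic in a tube around $\mathbb R^p$ and has zero Taylor series.

The upper bound in Theorem 4.1 is Theorem 2.1. For the lower bound $cn^{-1/2}$, take no distortion, standard normal errors, and $\beta_0\in\{0,n^{-1/2}e_r\}$. Both models lie in $\mathcal P_0(F)$, and the Kullback–Leibler divergence between the samples is $1/2$. It remains to treat $k<\infty$, in the cases where the claimed bound is of larger order than $n^{-1/2}$.

**Step 1.** We turn a Stein pair into a differential equation in the distortion parameters. For $N=\sum c_{\omega\gamma}x^\omega\partial^\gamma\in\mathcal N$, define

$$
N^\sharp=\sum c_{\omega\gamma}\,a^\gamma\,\partial_a^{\omega}\partial_b^{\gamma-\omega}.
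$$

Both $a^\gamma\partial_a^\omega\partial_b^{\gamma-\omega}$ and $x^\omega\partial_x^\gamma$ send $H(ax+b)$ to $a^\gamma x^\omega(\partial^\gamma H)(ax+b)$. So $N^\sharp$, acting in $(a,b)$, and $N$, acting in $x$, agree on $H(ax+b)$.

Take a Stein pair of weight $k+1$ with one component zero, normalized so that $\ell=1$. If $F$ is diagonal, we take it as in Case 1.

*Case 1: the pair is $(N,0)$.* Let $\vartheta=(a,b)$, $\vartheta^0=(\mathbf 1,0)$ and $D=N^\sharp$. At a design point $u$, set

$$
\widetilde X=aV+b,\qquad\widetilde Y=\theta(u)\widetilde X_r,
$$

where $\theta(u)$ is one plus the first coordinate of $u$. Thus $\lambda=\theta(u)a_re_r$, $\nu=\theta(u)b_r$ and $\tilde\epsilon=0$. The Stein property gives $D\,E_\vartheta H(\widetilde X)=0$ for all polynomials $H$. Taking $H=1$ shows that $c_{00}=0$. Hence $D1=0$ and $Da_r=a_r$.

*Case 2: the pair is $(0,S)$.* Write $S=N_0+\sum_jx_jN_j$, where the $N_j\in\mathcal N$ have weight at most $k$. Let $\vartheta=(a,b,\lambda,\nu)$, $\vartheta^0=(\mathbf 1,0,0,0)$, and

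$$
D=N_0^\sharp\partial_\nu+\sum_jN_j^\sharp\partial_{\lambda_j}.
$$

Set $\widetilde X=aV+b$ and $\widetilde Y=y(1+\|\widetilde X\|)$. Given $V$, the sign $y=\pm1$ has probability

$$
\frac12\Big\{1+y\,\frac{\lambda^{\mathrm T}V+\nu}{1+\|\widetilde X\|}\Big\}.\tag{A.6}
$$

For $\vartheta$ near $\vartheta^0$, this lies in $[1/4,3/4]$, and (2.2) and (C2) hold. The distribution of $\widetilde X$ does not involve $(\lambda,\nu)$, so $D\,E_\vartheta H(\widetilde X)=0$. Also

$$
D\,E_\vartheta[\widetilde YH(\widetilde X)]=L\big(S\,H(a\,\cdot+b)\big)=0.
$$

Finally, $D1=Da_r=0$ and $D\lambda_r=N_r1=1$.

In both cases $D$ has polynomial coefficients and order at most $k+1$. Let $D^\dagger$ be its formal adjoint, and let $Q_\vartheta$ be the distribution of one observation at $u$. For every smooth $\kappa$ with compact support near $\vartheta^0$,

$$
\int Q_\vartheta\,D^\dagger\kappa(\vartheta)\,d\vartheta=0.\tag{A.7}
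$$

To see this, note that $Q_\vartheta$ is a linear function of the distribution of $\widetilde X$ and, in Case 2, of the signed measure $E_\vartheta[\widetilde Y;\widetilde X\in dx]$. By integration by parts, the mixtures of these measures against $D^\dagger\kappa$ have all moments zero. They vanish by the determinacy fact.

**Step 2.** We construct two priors. Let $J\ge n$ be a $d$-th power, write $G_J=\{u_1,\dots,u_J\}$, and put $\delta=J^{-\rho}$. Let $\pi$ be the uniform density on the cube with center $\vartheta^0$ and half-width $\delta$. Let $\kappa$ be a fixed smooth symmetric probability density, rescaled to have support inside this cube. Then

$$
\kappa\le C\pi,\qquad|D^\dagger\kappa|\le C\delta^{-k-1}\pi.
$$

In Case 1 put $\varsigma_j=\theta(u_j)-3/2$, and in Case 2 put $\varsigma_j=1$. Let $\Delta=c_1\delta^{k+1}$, and define

$$
\pi_{j,\pm}=\pi\pm\Delta\,\varsigma_j\,D^\dagger\kappa .
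$$

These functions integrate to one because $D1=0$. For small $c_1$ they are at least $\pi/2$.

Under the prior with sign $\pm$, draw the parameters $\vartheta(u_j)\sim\pi_{j,\pm}$ independently. The values of any coordinate at two grid points differ by at most $2\delta\le2\|u_j-u_{j'}\|^s$. McShane's extension, clipped to the cube, gives functions on $[0,1]^d$ that satisfy (C1) for large $n$.

In Case 1 the resulting models belong to $\mathcal P_0(F)$. With bars denoting averages over $G_J$, take

$$
X=\bar aV+\bar b,\qquad\psi_M=a/\bar a,\qquad\psi_A=b-\psi_M\bar b,
$$

$$
Y=\bar\lambda_rV_r+\bar\nu,\qquad\phi_M=\lambda_r/\bar\lambda_r,\qquad\phi_A=\nu-\phi_M\bar\nu.
$$

Then (1.1) and (2.1) hold when the design is $G_J$ or is uniformly distributed on $G_J$.

**Step 3.** We show that the targets are separated. The means of $a_r(u_j)$ and $\lambda_r(u_j)$ follow from Step 1 by integration by parts. In Case 1, $\sum_j\varsigma_j=0$, and so

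$$
E_\pm\bar a_r=1,\qquad E_\pm\bar\lambda_r=\beta^0\pm v\Delta,
$$

with $\beta^0=3/2$ and $v=J^{-1}\sum_j\varsigma_j^2\ge1/16$. In Case 2 the same formulas hold with $\beta^0=0$ and $v=1$.

Both averages have prior standard deviation $O(\delta J^{-1/2})=o(n^{-1/2})$. In the remaining cases $\Delta\ge cn^{-1/2}$, so

$$
\beta_{0r}=\bar\lambda_r/\bar a_r=\beta^0\pm v\Delta+o_P(\Delta).
$$

Suppose that the two marginal distributions of the sample are within $1/2$ in total variation. Then any estimator has $P_+(\hat\beta\le\beta^0)+P_-(\hat\beta>\beta^0)\ge1/2$. The minimax risk is therefore at least $c\Delta$.

**Step 4.** For Theorem 4.1, take $J=n$. Each grid point carries one observation, so the two marginal distributions coincide by (A.7). Here $\Delta\asymp n^{-(k+1)\rho}$, as required.

For Theorem 4.2(a), let $U$ be uniform on $G_J$, where $J$ is the least $d$-th power with $J\ge n^2$. A tie among the $U_i$ has probability at most $1/2$. Given a design without ties, the marginal distributions again coincide. Here $\Delta\asymp n^{-2(k+1)\rho}$.

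**Step 5.** For Theorem 4.2(b), let $U$ be uniform on $G_J$, where $J$ is the least $d$-th power with $J\ge n^{2/\{1+2(k+1)\rho\}}$. The assumption on $s$ gives $J\ge n$.

In Case 1 the response is a known function of $(U,\widetilde X)$. So the relevant density is $p_\vartheta(x)=f((x-b)/a)/\prod_ja_j$. In Case 2 this is multiplied by the factor (A.6), with $V=(x-b)/a$. That factor is at least $1/4$ and has bounded derivatives in $\vartheta$. By (4.1) and a change of variables,

$$
\int(\partial_\vartheta^\gamma p_\vartheta)^2/p_\vartheta\le C\qquad\text{for }|\gamma|\le k+1,
$$

uniformly on the cube. By the product rule, $Dp_\vartheta^{\otimes l}$ is a sum of at most $Cl^{k+1}$ products, each with at most $k+1$ differentiated factors. Hence $\int(Dp_\vartheta^{\otimes l})^2/p_\vartheta^{\otimes l}\le Cl^{2k+2}$.

If $l$ observations fall at $u_j$, their marginal densities are $p_\pm=\int p_\vartheta^{\otimes l}\pi_{j,\pm}\,d\vartheta$. These satisfy

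$$
p_+-p_-=2\Delta\varsigma_j\int\kappa\,Dp_\vartheta^{\otimes l}\,d\vartheta,\qquad p_-\ge c\int\kappa\,p_\vartheta^{\otimes l}\,d\vartheta.
$$

The Cauchy–Schwarz inequality gives $\chi^2(p_+,p_-)\le C\Delta^2l^{2k+2}$. For $l\le1$ the divergence is zero, by (A.7).

Let $n_j$ be the number of observations at $u_j$. Its factorial moment of any order $i\ge2$ is at most $(n/J)^i\le(n/J)^2$. Thus $E[n_j^{2k+2}1\{n_j\ge2\}]\le C(n/J)^2$. Given the design, the data at different grid points are independent. The Kullback–Leibler divergence between the two marginal distributions of the sample is therefore at most

$$
C\Delta^2n^2/J\le Cc_1^2.
$$

For small $c_1$, Pinsker's inequality allows us to apply Step 3. Finally, $\Delta\asymp n^{-2(k+1)s/\{2(k+1)s+d\}}$. □

### A.5. Proof of Theorem 5.1

Suppose that $(N,S)$ has weight at most one and $L(NH+Sh)=0$ for all $H,h$. Then $S$ is multiplication by an affine function, and the choice $H=0$, $h=S1$ gives $S=0$ by (C2). The choices $H=1,x_r,x_r^2$ then give $Nx_r=0$. So $\ell(N,S)=0$, which proves $k\ge1$.

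**(a)** Integration by parts gives (1.2) with $\tau_1$ proportional to $1$, $x$ and $x(1-x)$ for the normal, gamma and beta distributions.

Conversely, suppose that $E[Vh(V)]=E[\tau(V)h'(V)]$ with $\deg\tau\le2$. Put $G(x)=E[V1\{V>x\}]$. Fubini's theorem gives $E[Vh(V)]=\int Gh'\,dx$, so $\tau\,dF=G\,dx$ by the determinacy fact.

Let $\mathcal I$ be the interior of the convex hull of the support, so that $0\in\mathcal I$. On $\mathcal I$, the function $G$ is locally bounded away from zero. Away from the zeros of $\tau$, $F$ has density $G/\tau$. Since $1/|\tau|$ is not integrable on either side of a zero, both one-sided limits of $G$ vanish at each zero. Hence $\tau$ has no zero in $\mathcal I$. An atom of $F$ could only lie at a zero $x_0\ne0$ of $\tau$, where it would make $G$ jump. So $F$ has no atoms.

On $\mathcal I$ we now have $\tau>0$ and $G'/G=-x/\tau$. Since $G$ tends to zero at the ends of $\mathcal I$, each finite endpoint is a zero of $\tau$. Integrating gives a normal density if $\tau$ is constant, a gamma density if it is linear, and a beta density if it is a concave quadratic. If $\tau$ is a convex quadratic, then $\mathcal I$ is unbounded and $G$ decays only polynomially. This contradicts (C2).

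**(b)** Let $\varphi(t)=Ee^{tX}$. Consider a relation $\sum_{i}\sum_{j\le k}c_{ij}E[X^ih^{(j)}(X)]=0$, valid for all polynomials $h$, with finitely many coefficients that are not all zero. It extends to $h(x)=e^{tx}$ for small $t$, and gives

$$
\sum_iP_i(t)\varphi^{(i)}(t)=0,\qquad P_i(t)=\sum_{j\le k}c_{ij}t^j.\tag{A.8}
$$

A solution of (A.8) continues holomorphically along every path that avoids the zeros of the leading coefficient. There are at most $k$ such zeros.

For gamma variables with shapes $\alpha_j$, we have $\varphi(t)=\prod_j(1-\theta_jt)^{-\alpha_j}$. Its continuation is unbounded near each of the $K$ points $1/\theta_j$, so $k\ge K$. On the other hand, the formula for $\varphi'/\varphi$ shows that

$$
S=x\prod_j(1-\theta_j\partial)-\sum_j\alpha_j\theta_j\prod_{l\ne j}(1-\theta_l\partial)
$$

satisfies $E[Sh(X)]=0$ for exponentials $h$, and hence for polynomials. This is an identity (1.2) of order $K$, so $k=K$.

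A gamma density $f_1$ with shape above $2K+2$ satisfies (4.1) by direct calculation. Let $f(x)=Ef_1(x-X')$, where $X'$ has all moments. The Cauchy–Schwarz inequality gives $f^{(j)}(x)^2/f(x)\le E[\{(f_1^{(j)})^2/f_1\}(x-X')]$. So $f$ also satisfies (4.1).

**(c)** The logistic and Gumbel generating functions, $\pi t/\sin(\pi t)$ and $\Gamma(1-t)$, have infinitely many poles. They therefore satisfy no nontrivial equation (A.8). For the Gumbel distribution this was noted in [3].

For a normal mixture with distinct components $N(m_j,\sigma_j^2)$ and positive weights $w_j$, a Stein pair $(0,S)$ gives

$$
\sum_jw_jQ_j(t)\,e^{m_jt+\sigma_j^2t^2/2}=0.
$$

Here the $Q_j$ are polynomials with $Q_j(0)=(S1)(m_j)$. Comparing growth as $t\to\infty$ shows that every $Q_j$ is zero. The affine function $S1$ then has two distinct zeros, which contradicts $\ell(0,S)\ne0$.

**(d)** Suppose that the coordinates are independent. A Stein pair $(N,0)$ for $V_r$, acting in the variable $x_r$, is a Stein pair for $F$ by Fubini's theorem.

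Conversely, apply a Stein pair for $F$ to functions of $x_r$ alone. Each surviving monomial either involves only $x_r$, or has one extra factor $x_j$ with $j\ne r$. Terms of the second kind have mean zero. The remaining terms form a Stein pair for $V_r$, with the same $\ell$ and no larger weight.

For $F=N(0,\Sigma)$, Gaussian integration by parts shows that $N=(x_r-\sum_j\Sigma_{rj}\partial_j)\partial_r$ gives a Stein pair of weight two.

**(e)** By the proof of (c), the functionals $h\mapsto E[V^ih^{(j)}(V)]$ are linearly independent when $V$ is logistic. Their tensor products, $H\mapsto\int x^\omega\partial^\gamma H\,dF^*$, are then linearly independent too.

Any finite family of these functionals therefore has a nonzero determinant against suitable test polynomials. Under $(1-w)F+wF^*$, that determinant is a polynomial in $w$ that does not vanish at $w=1$. There are countably many finite families. So, outside a countable set of $w$, no nonzero polynomial differential operator has mean zero on all polynomials, and $k=\infty$. □

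## References

[1] Armstrong, T. B. and Kolesár, M. [2018]. Optimal inference in a class of regression models, *Econometrica* **86**: 655–683.

[2] Arras, B., Azmoodeh, E., Poly, G. and Swan, Y. [2020]. Stein characterizations for linear combinations of gamma random variables, *Brazilian Journal of Probability and Statistics* **34**: 394–413.

[3] Azmoodeh, E., Gasbarra, D. and Gaunt, R. E. [2022]. Polynomial Stein operators: a noncommutative algebra perspective, arXiv:2212.07321.

[4] Bonhomme, S., Jochmans, K. and Weidner, M. [2026]. Orthogonal moments in likelihood models, arXiv:2609.31561.

[5] Chesher, A. [1991]. The effect of measurement error, *Biometrika* **78**: 451–462.

[6] Cui, X., Guo, W., Lin, L. and Zhu, L. [2009]. Covariate-adjusted nonlinear regression, *The Annals of Statistics* **37**: 1839–1870.

[7] Delaigle, A., Hall, P. and Zhou, W.-X. [2016]. Nonparametric covariate-adjusted regression, *The Annals of Statistics* **44**: 2190–2220.

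[8] Diaconis, P. and Zabell, S. [1991]. Closed form summation for classical distributions: variations on a theme of de Moivre, *Statistical Science* **6**: 284–302.

[9] Evdokimov, K. S. and Zeleneev, A. [2023]. Simple estimation of semiparametric models with measurement errors, arXiv:2306.14311.

[10] Gaunt, R. E., Mijoule, G. and Swan, Y. [2019]. An algebra of Stein operators, *Journal of Mathematical Analysis and Applications* **469**: 260–279.

[11] Jin, J., Mackey, L. and Syrgkanis, V. [2025]. It's hard to be normal: the impact of noise on structure-agnostic estimation, arXiv:2507.02275.

[12] Mackey, L., Syrgkanis, V. and Zadik, I. [2018]. Orthogonal machine learning: power and limitations, *International Conference on Machine Learning*, arXiv:1711.00342.

[13] Milne, S. C. [1980]. Peano curves and smoothness of functions, *Advances in Mathematics* **35**: 129–157.

[14] Ramshaw, L. [1989]. Blossoms are polar forms, *Computer Aided Geometric Design* **6**: 323–358.

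[15] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. [2008]. Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* **2**: 335–421.

[16] Şentürk, D. and Müller, H.-G. [2005]. Covariate adjusted correlation analysis via varying coefficient models, *Scandinavian Journal of Statistics* **32**: 365–383.

[17] Şentürk, D. and Müller, H.-G. [2006]. Inference for covariate adjusted regression via varying coefficient models, *The Annals of Statistics* **34**: 654–679.

[18] Shen, Y., Gao, C., Witten, D. and Han, F. [2020]. Optimal estimation of variance in nonparametric regression with random design, *The Annals of Statistics* **48**: 3589–3618.

[19] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. [2008]. Effect of mean on variance function estimation in nonparametric regression, *The Annals of Statistics* **36**: 646–664.

[20] Zhang, J. [2019]. Partial linear models with general distortion measurement errors, *Electronic Journal of Statistics* **13**: 5360–5414.

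[21] Zhang, J., Zhu, L. and Liang, H. [2012]. Nonlinear models with measurement errors subject to single-indexed distortion, *Journal of Multivariate Analysis* **112**: 1–23.
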